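# One-Bit Autoencoders on Sparse Data: Depth Squares the Error, Unless the Data Are Nonnegative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kögler, Shevchenko, Hassani and Mondelli showed that a one-bit autoencoder compresses sparse data better when a scalar nonlinearity follows its linear decoder. They also observed numerically that a deeper decoder does better still. We ask whether a well-chosen monotone nonlinearity could replace the extra layers. The answer depends on the signs of the data. Let $p$ be the fraction of nonzero coordinates and $r$ a small compression rate. For sparse Gaussian data, we prove that the mean squared error with one monotone nonlinearity is $\Omega(p/r)$, whatever the decoder weights, biases and nonlinearity. This holds for every encoder whose rows combine a delocalized part with a bounded number of other weight values, which covers random rotations, the identity and low-precision matrices. For $r\gtrsim p\log^3(1/p)$ the bound is tight, while three decoding layers reach $O((p/r)^{3/2})$ and deeper decoders reach the optimal order $(p/r)^2$. If the data are replaced by their absolute values, the gap disappears: one monotone nonlinearity attains $(p/r)^2$, within a universal constant of the best decoder of any depth.

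## 1 Introduction

Learned compressors map a signal to a short string of bits and recover it with a neural network (Ballé et al., 2017). A tractable model of such a system encodes $x\in\mathbb R^d$ as
$$z=\mathrm{sign}(Bx+\theta),\qquad B\in\mathbb R^{n\times d},\quad \theta\in\mathbb R^n,\tag{1}$$
at rate $r=n/d$. Shevchenko et al. (2023) determined what a linear decoder can achieve on Gaussian data, with $\theta=0$. Kögler et al. (2024) turned to sparse Gaussian data, where each coordinate is nonzero with probability $p$. They proved that gradient descent with a linear decoder gains nothing from the sparsity. They then obtained a gain from a decoder of the form
$$\hat x_i=f_i\big((Az)_i\big),\qquad A\in\mathbb R^{d\times n},\tag{2}$$
with $B$ a random rotation, $A=B^\top$, and all $f_i$ equal to a posterior mean. In their experiments, a three-layer decoder modelled on approximate message passing (AMP) lowers the error further.

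That last comparison is between particular networks. Some other choice of weights and nonlinearity in (2) might do as well as the deep decoder. This raises the following question:

> *How accurate can a decoder with one monotone nonlinearity be? Can it replace depth?*

Some restriction on $f_i$ is necessary, since (2) with $A_{ij}=2^{-j}$ and arbitrary $f_i$ implements every decoder. Monotonicity is a natural one. It holds for thresholding rules and for every posterior mean in Gaussian noise, and it limits neither slopes nor weights. We call (1)–(2) with monotone $f_i$ a *shallow autoencoder*.

Let $\rho=r/p$ be the number of bits per nonzero coordinate. Our results are as follows.

- **Signed data need depth.** Theorem 4.1 shows that a shallow autoencoder has mean squared error (MSE) $\Omega(1/\rho)$ on sparse Gaussian data. It covers the class of *regular* encoders defined in Section 3, which contains both types of minimizer observed by Kögler et al., rotations and permutations. Deep decoders reach $\Theta(1/\rho^2)$ with an encoder from the same class (Propositions 5.1 and 5.2).

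- **Nonnegative data do not.** For the absolute values of the same data, Theorem 5.3 constructs a shallow autoencoder with a $0/1$ encoder matrix and MSE $O(1/\rho^2)$. No encoder of the form (1) and no decoder improves on this by more than a constant factor.

For $Cp\log^3(e/p)\le r\le c$ and large $d$, the optimal MSE over regular encoders is therefore:

| Data | One monotone nonlinearity | Arbitrary decoder |
|---|---|---|
| Sparse Gaussian | $\Theta(p/r)$ | $\Theta(p^2/r^2)$ |
| Its absolute value | $\Theta(p^2/r^2)$ | $\Theta(p^2/r^2)$ |

Only the lower bound in the top left entry uses regularity. Proposition 4.2 treats general encoders of polynomial dynamic range, for nonlinearities close to the identity and with a logarithmic loss. We do not settle the case in which both the encoder and the monotone nonlinearity are unrestricted.

## 2 Related work

**Theory of autoencoders.** The closest work is Kögler et al. (2024), whose Proposition 5.1 gives the exact limiting MSE of (2) for a Haar encoder and $A=B^\top$. It gives no lower bound for other weights. The converse of Shevchenko et al. (2023) covers all weights, but only linear decoders and Gaussian data. Basu Roy Chowdhury and Weiner (2026) bound the loss of unquantized, weight-tied autoencoders with a power nonlinearity. Melkman et al. (2020) construct a set of binary vectors that a single threshold layer cannot decode from a code of minimum length.

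**Lower bounds for restricted decoders.** Celentano et al. (2020) prove that AMP is optimal among first-order methods with a given number of iterations. There the matrix is Gaussian, and the decoder uses it only through multiplications. For unquantized linear encoders, O'Neill et al. (2024) show that one linear–nonlinear layer cannot invert all sparse codes exactly. Garg et al. (2026) prove a nearly quadratic cost in the sparsity for linear or thresholded readouts that must succeed on every sparse input. Our setting differs in that the encoder is nonlinear and the error is an average, so the decoder may behave arbitrarily on rare inputs. Our proof adds up many instances and counts information. This has a precedent in the lower bound of Do Ba et al. (2010), which relies on the sketch being linear.

**One-bit sensing and sketching.** Jacques et al. (2013) introduced binary iterative hard thresholding (BIHT) and a lower bound by counting cells. Matsumoto and Mazumdar (2022) showed that $T$ iterations of normalized BIHT give squared error of order $\rho^{-2+2^{1-T}}$, up to logarithms. Propositions 5.1 and 5.2 are average-case versions of these results, included to make the comparison free of logarithms. Theorem 5.3 builds on the Count-Min sketch (Cormode and Muthukrishnan, 2005), which decodes nonnegative vectors by a minimum and signed vectors by a median. Daniely et al. (2016) use these sketches as inputs to neural networks.

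## 3 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants, which may change from line to line. We write $e_i$ for the standard basis vectors and $g$ for a standard Gaussian variable. Entropies are in nats, and $H_2$ is the binary entropy. As in Kögler et al. (2024), $\mathrm{sign}(0)$ is a fair coin, tossed independently for each neuron.

**Data distribution and MSE.** Let $m_i\sim\mathrm{Bernoulli}(p)$ and $g_i\sim\mathcal N(0,1)$ be independent. *Signed data* have coordinates $x_i=m_ig_i$, and *nonnegative data* have coordinates $x_i=m_i|g_i|$. In both cases the MSE is
$$\mathcal R=\frac1{pd}\,\mathbb E\|x-\hat x\|_2^2 .$$
For signed data, this is the model of Kögler et al. after multiplying $x$ by $\sqrt p$.

**Regular encoders.** A vector $w$ is *flat* if $\|w\|_\infty\le p^2\|w\|_2$. In particular, $0$ is flat. A matrix $B$ is *$q$-regular* if each row can be written as
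$$b_j=b_j'+w_j,\tag{3}$$
where $b'_j$ and $w_j$ have disjoint supports, $b'_j$ takes at most $q$ distinct nonzero values, and $w_j$ is flat. The values may depend on the row, and nothing is assumed about the relation between different rows.

For fixed $p$ and large $d$, Haar and Gaussian matrices are $0$-regular with high probability. Signed permutations and $0/1$ matrices are $1$-regular. Every matrix with $b$-bit entries is $2^b$-regular. The table in Section 1 holds for each fixed $q\ge1$, with constants depending on $q$.

## 4 Limitations of a single nonlinearity

Our main result is a lower bound that holds in every dimension.

**Theorem 4.1** (One nonlinearity cannot replace depth). *Consider signed data, and suppose that $p\le r\le c/(q+1)$. For every $q$-regular $B$, every $\theta$ and $A$, and all monotone functions $f_1,\dots,f_d$, the autoencoder (1)–(2) satisfies*
$$\mathcal R\ \ge\ \frac{c}{q+1}\cdot\frac pr .$$

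The bound concerns what the architecture can represent, so it applies to the outcome of any training procedure that yields a regular encoder. The functions $f_i$ may jump or saturate, and the weights may be arbitrarily large.

**Proof sketch.** Write $u(x)=A\,\mathrm{sign}(Bx+\theta)$. Since $f_i$ may saturate, a small MSE bounds no moment of $u_i$, and second-moment arguments do not apply. We instead evaluate each $u_i$ at only $h\approx1/\mathcal R$ random inputs. For most $i$, none of these evaluations has a large error.

The MSE says little about $u_i$ when $x_i=0$, because $f_i$ may have a dead zone. We therefore add a spike of fixed size $t$ at the coordinate being read. For independent inputs $x^1,\dots,x^h$, set
$$V_i=\sum_{\ell=1}^h u_i(x^\ell+te_i).$$
Lemma A.1 chooses $t$ so that most of the inverses $f_i^{-1}$ are not steep at $t$. The summands with $x_i^\ell=0$ then fluctuate very little. If exactly one $x_i^\ell$ is nonzero and it is large, its sign can be read by thresholding $V_i$ (Lemma A.4). Thus the thresholded vector $V$ carries $\Omega(hpd)$ bits of information.

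On the other hand, neuron $j$ responds to the spike at $i$ only through the weight $B_{ji}$. If the rows have no flat part, $V$ lies in a fixed space of dimension $(q+1)n$, and its thresholded coordinates can fit only $O((q+1)n)$ random signs. The flat parts add a correction of small entropy (Lemma A.2). Hence $hpd=O((q+1)n)$, which is the claim. Appendix A gives the full proof.

**Beyond regular encoders.** Thresholding rules with a small threshold stay close to the identity. For such nonlinearities, higher precision in the encoder helps by at most a logarithmic factor.

**Proposition 4.2** (General encoders). *Consider signed data and let $W\ge\max(d,2)$. Suppose that $|A_{ij}|\le W$ for all $i,j$, and that the nonzero entries of $B$ have magnitude in $[1/W,W]$. Suppose that each $f_i$ is nondecreasing, with $|f_i(u)-u|\le1/4$ for all $u$. If $p\le r\le c/\log^2W$, then for every $\theta$,*
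$$\mathcal R\ \ge\ \frac{c}{\log^2W}\cdot\frac pr .$$

This is informative when $p$ and $r$ decrease with $d$. The proof is in Appendix B.

## 5 When depth helps

### 5.1 Signed data: depth squares the error

Take $\theta=0$ and select disjoint blocks of rows $B_1,\dots,B_T$ of $B$. Set $\hat x^0=0$ and
$$v^\ell=\mathrm{sign}(B_\ell x)-\mathrm{sign}(B_\ell\hat x^{\ell-1}),\qquad \hat x^\ell=\eta_\ell\big(\kappa_\ell\hat x^{\ell-1}+\omega_\ell B_\ell^\top v^\ell\big),\tag{4}$$
where the second term of $v^1$ is omitted. Here $\kappa_\ell,\omega_\ell$ are constants, and $\eta_\ell$ is a nondecreasing Lipschitz function applied to each coordinate. This is BIHT with fresh rows in each round. As a network, it has $2T-1$ linear layers and skip connections.

**Proposition 5.1** (Deep decoders). *Consider signed data. Fix $p$ and $r$ with $\rho\ge C\log^3(e/p)$, and an integer $1\le T\le2+\log_2\log_2\rho$. For all large $d$, there are a $0$-regular $B$ and a decoder (4) such that*
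$$\mathcal R\le C\rho^{-2+2^{1-T}} .$$

For $T=1$ the autoencoder is shallow, so Theorem 4.1 is tight. For $T=2$ the decoder has three linear layers, like that of Kögler et al., and its MSE is $O(\rho^{-3/2})$. For $T=\lceil1+\log_2\log_2\rho\rceil$ the MSE is $O(\rho^{-2})$, which is the optimal order.

**Proposition 5.2** (All decoders). *For signed or nonnegative data, every encoder (1) and every decoder satisfy $\mathcal R\ge c/(1+\rho)^2$.*

The two propositions are proved in Appendices C.1 and C.2.

### 5.2 Nonnegative data: one nonlinearity suffices

The proof of Theorem 4.1 compares the fluctuations of $u_i$ at amplitude $t$ with its total increase across an interval around $t$. Signed data reach both ends of this interval. Nonnegative data reach only the upper end, and an exponentially steep nonlinearity can exploit this.

**Theorem 5.3** (Depth is unnecessary for nonnegative data). *Consider nonnegative data. Suppose that $r\le1$ and $\min(\rho,pd)\ge C\log(e/p)$. There are $B\in\{0,1\}^{n\times d}$, $\theta$, $A$ and a nondecreasing function $f$ such that the autoencoder (1)–(2), with $f_i=f$ for all $i$, satisfies*
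$$\mathcal R\le C\,(p/r)^2 .$$

**Proof sketch.** Hash the coordinates into counters several times, and let each neuron compare one counter with one threshold. Collisions can only increase a counter. So if a counter containing $x_i$ falls below a threshold, that threshold is an upper bound on $x_i$. The decoder outputs the smallest such bound.

This rule is a decision list. By the standard representation of decision lists with geometrically decreasing weights, it is a monotone function of one linear form. Later hash tables are rarely needed, so they can use coarser thresholds, which avoids any logarithmic loss. Appendix C.3 gives the details.

## Appendix A. Proof of Theorem 4.1

### A.1 Additional notation

By negating rows of $A$, we may assume that each $f_i$ is nondecreasing. Since $u_i$ takes finitely many values, we can replace $f_i$ by an increasing homeomorphism of $\mathbb R$ while changing $\mathcal R$ arbitrarily little. It therefore suffices to treat that case. Put
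$$\phi_i=f_i^{-1},\qquad \Delta_i=\phi_i(1)-\phi_i(-1)>0 .$$

Each random input comes with one tie-breaking coin per neuron, and we keep these coins when the input is modified. Let $U_i(s)$ be the value of $u_i(x)$ when the $i$-th coordinate of $x$ is replaced by $s$. The process $U_i$ is independent of $x_i$. Define
$$\varepsilon_i(s)=\mathbb E\big(f_i(U_i(s))-s\big)^2 .$$
Counting only the error on nonzero coordinates gives
$$\frac1d\sum_{i=1}^d\mathbb E\,\varepsilon_i(g)\le\mathcal R.\tag{5}$$

### A.2 Auxiliary results

**Lemma A.1** (Choice of the spike). *Let $D\ge\mathcal R$. There are $t\in[-\frac12,\frac12]$ and $I\subseteq[d]$ with $|I|\ge d/2$ such that every $i\in I$ satisfies:*

*(a) $\mathbb E\,\varepsilon_i(g)\le10D$;*

*(b) $\varepsilon_i(t)\le30D$;*

*(c) $|\phi_i(y)-\phi_i(t)|\le20\Delta_i|y-t|$ for all $y\in[-1,1]$.*

*Proof.* Draw $i$ and $t$ uniformly and independently. By (5) and Markov's inequality, (a) fails with probability at most $1/10$. The Gaussian density exceeds $1/3$ on $[-\frac12,\frac12]$, so the same holds for (b).

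For (c), we use Riesz's rising sun inequality. If $\phi$ is continuous and increasing on $[-1,1]$, the set of $t$ for which $\phi(y)-\phi(t)>\lambda(y-t)$ for some $y\in(t,1]$ has measure at most $(\phi(1)-\phi(-1))/\lambda$. Apply this and its mirror image with $\lambda=20\Delta_i$. Then (c) also fails with probability at most $1/10$.

All three conditions hold with probability at least $7/10$, so some $t$ works for at least half of the indices. ∎

**Lemma A.2** (Flat weights contribute little entropy). *Let $w$ be flat and $|t|\le1$. Let $Y=\langle b'+w,x\rangle+\theta_0$, where $b'$ and $w$ have disjoint supports and $\theta_0\in\mathbb R$. Then the random vector*
$$\delta=\big(\mathrm{sign}(Y+tw_i)-\mathrm{sign}(Y)\big)_{i\in[d]}$$
*has entropy at most $Cp$.*

*Proof.* Let $N$ be the number of nonzero entries of $\delta$. If $\mathrm{sign}(Y)=1$, the support of $\delta$ is a sublevel set of $i\mapsto tw_i$. Otherwise it is a superlevel set. Each of these families is nested, so $N$ and $\mathrm{sign}(Y)$ determine $\delta$.

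Fix $s\in[d]$, and let $a$ be the $s$-th largest of the numbers $|w_i|$. The event $N\ge s$ requires $a>0$ and $|Y|\le a$. For $a>0$, put
$$\lambda_i=\min(w_i^2/a^2,1),\qquad \Lambda=\sum_i\lambda_i .$$
Then $\Lambda\ge s$. Also $\lambda_i\ge w_i^2/\|w\|_\infty^2$, so flatness gives $\Lambda\ge p^{-4}$.

Given the mask $(m_i)$, the variable $Y$ is Gaussian with variance at least $a^2\sum_im_i\lambda_i$. The sum $\sum_im_i\lambda_i$ has mean $p\Lambda$ and variance at most $p\Lambda$. It is therefore at least $p\Lambda/2$, except with probability $4/(p\Lambda)$. Since $p\Lambda\ge1$,
$$\mathbb P(N\ge s)\le\frac{C}{\sqrt{p\max(s,p^{-4})}} .$$
Consequently $\mathbb P(N\ge1)\le Cp^{3/2}$, and
$$\mathbb E\log\max(N,1)\le\sum_{s\ge2}\frac2s\,\mathbb P(N\ge s)\le Cp^{3/2}\log(e/p).$$

Conditionally on $N\ge1$, apply Gibbs' inequality to the pair $(\mathrm{sign}(Y),N)$ with the weights $1/(4N^2)$, whose total is less than one. This gives
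$$H(\delta)\le H_2\big(\mathbb P(N\ge1)\big)+\mathbb P(N\ge1)\log4+2\,\mathbb E\log\max(N,1)\le Cp^{3/2}\log(e/p)\le Cp .\qquad∎$$

The last lemma is standard (Dudley, 1978; Sauer, 1972).

**Lemma A.3** (Counting patterns). *As $y$ ranges over an affine subspace of $\mathbb R^N$ of dimension at most $k$, the vector $(\mathbf 1\{y_i>0\})_{i\le N}$ takes at most $\exp(3k+N/20)$ values.*

*Proof.* Any $k+1$ coordinates satisfy a relation $\sum_i\lambda_iy_i=a$ with $\lambda\ne0$. After changing signs, either $a<0$, or $a=0$ and some $\lambda_i>0$. In both cases the pattern $(\mathbf 1\{\lambda_i>0\})_i$ cannot occur on these coordinates. So no $k+1$ coordinates are shattered. By Sauer's lemma, the number of patterns is at most
$$\sum_{s\le k}\binom Ns\le e^{3k}(1+e^{-3})^N\le e^{3k+N/20}.\qquad∎$$

### A.3 Reading signs from a sum

Let $D=\max(\mathcal R,p)$, and take $t$ and $I$ from Lemma A.1. Let $c_1\le1/2$ be a small constant, to be fixed in Lemma A.4. For now assume $D\le c_1$, and set $h=\lfloor c_1/D\rfloor$. Then
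$$h\ge\frac{c_1}{2D},\qquad hp\le hD\le c_1.\tag{6}$$

Draw independent inputs $x^1,\dots,x^h$, each with its own coins, and define
$$V_i=\sum_{\ell=1}^hu_i(x^\ell+te_i)=\sum_{\ell=1}^hU_i^\ell(t+x_i^\ell).$$
For fixed $i$, the processes $U_i^1,\dots,U_i^h$ are independent copies of $U_i$, and they are independent of $(x_i^\ell)_{\ell\le h}$.

Let $J$ be the set of $i\in I$ such that exactly one of $x_i^1,\dots,x_i^h$ is nonzero, and this entry has magnitude in $[2,3]$. For $i\in J$, let $\sigma_i$ be its sign. Given $J$, the signs $\sigma_J=(\sigma_i)_{i\in J}$ are independent and uniform. Since $\mathbb P(2\le|g|\le3)>0.04$ and $(1-p)^{h-1}\ge1/2$,
$$\mathbb E|J|\ge\frac{hpd}{100}.\tag{7}$$

**Lemma A.4** (Recovery of the signs). *If $c_1$ is small enough, there are deterministic numbers $\gamma_i$ with the following property. Set $\hat\sigma_i=1$ if $V_i>\gamma_i$, and $\hat\sigma_i=-1$ otherwise. Then, for every $i\in I$,*
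$$\mathbb P(\hat\sigma_i\ne\sigma_i\mid i\in J)\le\tfrac1{10}.$$

*Proof.* Let $\bar U_i$ be $U_i(t)$ clipped to $[\phi_i(-1),\phi_i(1)]$. Clipping changes the value only if $|f_i(U_i(t))-t|>1/2$. Moreover, $f_i(\bar U_i)$ lies in $[-1,1]$ and is at least as close to $t$ as $f_i(U_i(t))$ is. Parts (b) and (c) of Lemma A.1 therefore give
$$\mathbb P\big(\bar U_i\ne U_i(t)\big)\le CD,\qquad \mathrm{Var}(\bar U_i)\le\mathbb E\big(\bar U_i-\phi_i(t)\big)^2\le C\Delta_i^2D.\tag{8}$$
Define
$$\gamma_i=(h-1)\,\mathbb E\bar U_i+\tfrac12\big(\phi_i(1)+\phi_i(-1)\big).$$

Condition on $i\in J$ and on the index $\ell_0$ of the nonzero entry. The other $h-1$ summands of $V_i$ are independent copies of $U_i(t)$. By (8), a union bound and Chebyshev's inequality,
$$\Big|\sum_{\ell\ne\ell_0}U_i^\ell(t)-(h-1)\,\mathbb E\bar U_i\Big|<\frac{\Delta_i}2\tag{9}$$
except with probability $ChD$.

The remaining summand is evaluated at $s=t+x_i^{\ell_0}$, which satisfies $\sigma_is\ge3/2$. The conditional density of $s$ is bounded and supported in $[-\frac72,\frac72]$, so it is at most $C$ times the Gaussian density. By Lemma A.1(a), we have $|f_i(U_i^{\ell_0}(s))-s|\le1/2$ except with probability $CD$. On this event,
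$$U_i^{\ell_0}(s)\ge\phi_i(1)\ \text{ if }\sigma_i=1,\qquad U_i^{\ell_0}(s)\le\phi_i(-1)\ \text{ if }\sigma_i=-1 .$$
Together with (9), this gives $\hat\sigma_i=\sigma_i$. The total failure probability is at most $ChD\le Cc_1$. ∎

### A.4 Comparing entropies

We bound $H(\hat\sigma_J\mid J)$ from both sides.

**Lower bound.** Let $E_i=\mathbf 1\{i\in J,\ \hat\sigma_i\ne\sigma_i\}$. Given $J$, the vectors $\hat\sigma_J$ and $(E_i)_{i\in I}$ determine $\sigma_J$. By Lemma A.4,
$$H(\sigma_J\mid\hat\sigma_J,J)\le\sum_{i\in I}H\big(E_i\mid\mathbf 1\{i\in J\}\big)\le H_2(0.1)\,\mathbb E|J| .$$
Since $H(\sigma_J\mid J)=\mathbb E|J|\log2$,
$$H(\hat\sigma_J\mid J)\ge\big(\log2-H_2(0.1)\big)\mathbb E|J|\ge0.35\,\mathbb E|J|.\tag{10}$$

**Upper bound.** Put $Y_j^\ell=\langle b_j,x^\ell\rangle+\theta_j$. The two parts of (3) have disjoint supports, so
$$\mathrm{sign}(Y_j^\ell+tB_{ji})=\mathrm{sign}(Y_j^\ell+tb'_{ji})+\delta_{ji}^\ell,\qquad \delta_{ji}^\ell=\mathrm{sign}(Y_j^\ell+tw_{ji})-\mathrm{sign}(Y_j^\ell).$$
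Hence
$$V_i=\sum_{j}A_{ij}\sum_\ell\mathrm{sign}(Y_j^\ell+tb'_{ji})+\sum_{j,\ell}A_{ij}\delta_{ji}^\ell.\tag{11}$$

For each $j$, the inner sum in the first term depends on $i$ only through $b'_{ji}$. As a vector indexed by $i$, the first term therefore lies in the deterministic space
$$\mathrm{span}\big\{(A_{ij}\mathbf 1\{b'_{ji}=\beta\})_{i\in[d]}:\ j\in[n],\ \beta\in\mathbb R\big\},$$
whose dimension is at most $(q+1)n$.

The second term of (11) is determined by the array $\delta=(\delta_{ji}^\ell)$. Applying Lemma A.2 to each pair $(j,\ell)$ gives $H(\delta)\le Cnhp$. Given $\delta$ and $J$, the vector $(V_i-\gamma_i)_{i\in J}$ lies in a fixed affine space of dimension at most $(q+1)n$. By Lemma A.3,
$$H(\hat\sigma_J\mid J)\le H(\delta)+H(\hat\sigma_J\mid J,\delta)\le Cnhp+3(q+1)n+0.05\,\mathbb E|J|.\tag{12}$$

**Conclusion.** Combining (7), (10) and (12) gives
$$(0.003-Cr)\,hpd\le3(q+1)n .$$
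For small enough $r$, this implies $h\le C(q+1)\rho$. By (6), there is a constant $c_2\in(0,c_1]$ such that
$$D\ge\frac{c_2}{q+1}\cdot\frac pr .$$
The same inequality holds in the omitted case $D>c_1$, because $p\le r$. If $(q+1)r<c_2$, its right-hand side exceeds $p$. Then $D=\mathcal R$, and the theorem follows. ∎

## Appendix B. Proof of Proposition 4.2

We may assume that $\mathcal R$ is smaller than a suitable constant. As in Appendix A.1, we may also assume that each $f_i$ is an increasing homeomorphism, now with $|f_i(u)-u|\le1/3$.

Take $t$ and $I$ from Lemma A.1 with $D=\mathcal R$. Since $|\phi_i(y)-y|\le1/3$, part (c) extends to $|\phi_i(y)-\phi_i(t)|\le C|y-t|$ for all real $y$. By part (b),
$$\mathrm{Var}\,U_i(t)\le C\mathcal R\qquad(i\in I).\tag{13}$$
Let $\zeta\sim\mathcal N(0,\frac12)$ be independent of everything else, and let $x^{(i)}$ be $x$ with its $i$-th coordinate replaced by $t$. Define
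$$M_{ik}=\mathbb E\big[\zeta\,u_i(x^{(i)}+\zeta e_k)\big],\qquad i,k\in I .$$

**Diagonal entries.** We have $M_{ii}=\mathbb E[\zeta U_i(t+\zeta)]$ and $|U_i(s)-s|\le\frac13+|f_i(U_i(s))-s|$. The density of $t+\zeta$ is at most $C$ times the Gaussian density. By Lemma A.1(a),
$$\big|M_{ii}-\tfrac12\big|\le\tfrac13\mathbb E|\zeta|+C\sqrt{\mathcal R}\le\tfrac14 .$$

**Off-diagonal entries.** The signed measure $F\mapsto\mathbb E[\zeta\mathbf 1\{x_k+\zeta\in F\}]$ has total mass zero. Its Lebesgue density is bounded in magnitude by $C|s|e^{-s^2/3}$. So its density $\psi$ with respect to the law of $x_k$ satisfies $\mathbb E\psi(x_k)=0$ and $\mathbb E\psi(x_k)^2\le C/p$. For $k\ne i$ we have $M_{ik}=\mathbb E[U_i(t)\psi(x_k)]$. Bessel's inequality and (13) give
$$\sum_{k\ne i}M_{ik}^2\le C\mathcal R/p .$$

**Approximate rank.** Put $Y_{ji}=\langle b_j,x^{(i)}\rangle+\theta_j$. Integrating over $\zeta$,
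$$M_{ik}=\frac1{\sqrt\pi}\sum_{j:\,B_{jk}\ne0}A_{ij}\,\mathrm{sign}(B_{jk})\,\mathbb E\exp\big(-Y_{ji}^2/B_{jk}^2\big).$$
The numbers $B_{jk}^{-2}$ lie in $O(\log W)$ intervals of the form $[2^s,2^{s+1})$. On each interval, expand $y\mapsto e^{-ay}$ around the midpoint $y_0$. Since $|y-y_0|\le y_0/3$, for every $a\ge0$ the term of degree $\ell$ has magnitude at most
$$3^{-\ell}e^{-ay_0}\frac{(ay_0)^\ell}{\ell!}\le3^{-\ell}.$$
Truncating after $C\log W$ terms gives a matrix $M'$ within $1/(8d)$ of $M$ in every entry. For fixed $j$, a fixed interval and a fixed degree, the contribution to $M'_{ik}$ is a function of $i$ times a function of $k$. Hence $\mathrm{rank}\,M'\le Cn\log^2W$.

Finally, $\mathrm{Tr}\,M'\ge d/16$ and $\|M'\|_F^2\le Cd(1+\mathcal R/p)$. The standard inequality $(\mathrm{Tr}\,M')^2\le\mathrm{rank}(M')\|M'\|_F^2$ yields
$$1+\frac{\mathcal R}p\ge\frac{c_3}{r\log^2W}$$
for a constant $c_3>0$. If $r\log^2W\le c_3/2$, the claim follows. ∎

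## Appendix C. Proofs for Section 5

### C.1 Proof of Proposition 5.1

**The scalar denoiser.** For $s>0$, let $\lambda^2=4s\log(e/p)$. Let $\eta^{(s)}$ be the continuous odd function that vanishes on $[0,\lambda]$, equals the identity on $[2\lambda,\infty)$, and is linear in between. Let $G$ be a standard Gaussian variable independent of $x_1$.

If $m_1=0$, the mean squared error of $\eta^{(s)}(x_1+\sqrt sG)$ is at most $s\,\mathbb E[G^2\mathbf 1\{G^2>4\log(e/p)\}]\le Csp$. If $m_1=1$, it is at most $2s+C\lambda^3$, because $|\eta^{(s)}(y)-y|\le\lambda\mathbf 1\{|y|\le2\lambda\}$ and the argument has bounded density. Hence there is a constant $C_0$ such that
$$\frac1p\,\mathbb E\big(\eta^{(s)}(x_1+\sqrt sG)-x_1\big)^2\le C_0s\qquad\text{whenever }s\log^3(e/p)\le1.\tag{14}$$

**One round.** Let $B$ have independent standard Gaussian entries. Use blocks of sizes $n_1=\lfloor n/2\rfloor$ and $n_\ell=\lfloor2^{\ell-T-2}n\rfloor$ for $2\le\ell\le T$. Set $\omega_\ell=\sqrt{\pi pd/2}/n_\ell$. All limits below are in probability as $d\to\infty$.

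We show by induction that, for suitable constants $\kappa_\ell$ and $s_\ell\le\pi/\rho$,
$$\kappa_\ell\hat x^{\ell-1}+\omega_\ell B_\ell^\top v^\ell=x+\sqrt{s_\ell}\,G^\ell+o_{\mathbb P}(\sqrt d).\tag{15}$$
Here $G^\ell\sim\mathcal N(0,I_d)$ is independent of $x$, and the error is measured in Euclidean norm. We take $\eta_\ell=\eta^{(s_\ell)}$.

Given (15), the Lipschitz property and the law of large numbers show that $\|\hat x^\ell\|_2^2/d$ and $\langle x,\hat x^\ell\rangle/d$ have deterministic limits. By (14),
$$D_\ell:=\lim\frac{\|x-\hat x^\ell\|_2^2}{pd}\le C_0s_\ell<1 .$$
In particular, $\kappa_{\ell+1}:=\lim\sqrt{pd}/\|\hat x^\ell\|_2$ is finite. The angle between $x$ and $\hat x^\ell$ converges to an acute angle $\alpha_\ell$ with $\sin\alpha_\ell\le\sqrt{D_\ell}$, so $\alpha_\ell\le\frac\pi2\sqrt{D_\ell}$.

To prove (15) for $\ell\ge2$, condition on $x$ and $\hat x^{\ell-1}$, which are independent of $B_\ell$. Let $P$ project onto their span. The vector $PB_\ell^\top v^\ell$ is a sum of $n_\ell$ independent vectors with bounded second moment and mean
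$$\sqrt{\frac2\pi}\left(\frac{x}{\|x\|_2}-\frac{\hat x^{\ell-1}}{\|\hat x^{\ell-1}\|_2}\right).$$
Therefore $\omega_\ell PB_\ell^\top v^\ell=x-\kappa_\ell\hat x^{\ell-1}+o_{\mathbb P}(\sqrt d)$.

The vector $v^\ell$ depends on $B_\ell$ only through $B_\ell P$, which is independent of $B_\ell(I_d-P)$. So we may write
$$(I_d-P)B_\ell^\top v^\ell=\|v^\ell\|_2\,(I_d-P)G^\ell,$$
where $\|PG^\ell\|_2=O_{\mathbb P}(1)$. A Gaussian hyperplane separates two vectors at angle $\alpha$ with probability $\alpha/\pi$, so $\|v^\ell\|_2^2/n_\ell\to4\alpha_{\ell-1}/\pi$. This gives (15) with
$$s_\ell=\frac{2^{T-\ell+3}\alpha_{\ell-1}}\rho\le\frac{2^{T-\ell+2}\pi\sqrt{D_{\ell-1}}}{\rho}.$$
Since $D_{\ell-1}\le C_0\pi/\rho$ and $2^T\le4\log_2\rho$, we have $s_\ell\le\pi/\rho$ for large $\rho$. For $\ell=1$, the same argument applies with $P$ the projection onto $x$ and $\|v^1\|_2^2=n_1$. It gives $s_1=\pi/\rho$, which completes the induction.

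**Iteration.** We have shown that $D_1\le C/\rho$ and $D_\ell\le C2^{T-\ell}\sqrt{D_{\ell-1}}/\rho$. Hence
$$D_T\le\prod_{j=0}^{T-1}\big(C2^j/\rho\big)^{2^{-j}}\le C\rho^{-2+2^{1-T}} .$$
The norm $\|\hat x^T\|_2$ is at most $\|B\|_{op}$ times a factor independent of $d$. The normalized squared errors are thus uniformly integrable, and $\mathbb E_B\mathcal R\to D_T$. By Markov's inequality, $\mathcal R\le C\rho^{-2+2^{1-T}}$ with probability at least $1/2$ over $B$, for large $d$. With probability tending to one, $B$ is also $0$-regular. ∎

### C.2 Proof of Proposition 5.2

Condition on the coins and on the support of $x$, and let $k\ge1$ be its size. The nonzero entries form a vector in $\mathbb R^k$ with density at most one. An arrangement of $n$ hyperplanes in $\mathbb R^k$ has at most
$$\sum_{s\le k}\binom ns\le\left(\frac{e(n+k)}k\right)^k$$
regions. Outside a null set, $\hat x$ takes at most this many values.

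A ball of radius $\epsilon\sqrt k$ in $\mathbb R^k$ has volume at most $(\sqrt{2\pi e}\,\epsilon)^k$. With $\epsilon=ck/(n+k)$, a union bound shows that $\|x-\hat x\|_2\le\epsilon\sqrt k$ has conditional probability at most $1/2$. The function $k\mapsto k^3/(n+k)^2$ is convex, so Jensen's inequality gives
$$\mathbb E\|x-\hat x\|_2^2\ge c\,\mathbb E\frac{k^3}{(n+k)^2}\ge\frac{c\,pd}{(1+\rho)^2}.\qquad∎$$

### C.3 Proof of Theorem 5.3

**Encoder.** Put $K=\lceil64pd\rceil$ and $L'=\lceil\log_2(1/p)\rceil$. Let $S=2^L$ be the largest power of two with $K(2S+L')\le n$. The hypotheses give $S\ge2$ and $c\rho\le S\le1/p$.

A *table* is a uniformly random map $[d]\to[K]$, and different tables are independent. The $K$ *counters* of a table are the sums of the $x_i$ over its fibers. Each table comes with a set of positive thresholds. For every counter $y$ and threshold $\tau$ of that table, we create a neuron $\mathrm{sign}(y-\tau)$. Ties have probability zero. We use two kinds of table:

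- $L'$ *screening tables*, each with the single threshold $1/(2S)$.
- *Value tables* $\ell=0,\dots,L-1$. Table $\ell$ has the thresholds $a/(1-a)$, where $a$ ranges over the multiples of $\beta_\ell=2^\ell/S$ in $(0,1)$.

This uses at most $K(2S+L')\le n$ neurons, all with $0/1$ weights. The remaining neurons get zero weights and are ignored. Every threshold of a value table lies in $[1/(S-1),\,S-1]$.

**Decoder.** List the neurons whose counters contain coordinate $i$ as $j_1,\dots,j_N$, in nondecreasing order of threshold. The sequence of thresholds is the same for all $i$, and the screening neurons come first. Find the first neuron in the list whose output is $-1$, and define
$$\hat x_i=\begin{cases}0&\text{if it is a screening neuron},\\ \text{its threshold}&\text{if it belongs to a value table},\\ S&\text{if there is no such neuron}.\end{cases}$$

Let $(Az)_i=\sum_{k=1}^N2^{-k}z_{j_k}$. This linear form orders the strings $(z_{j_1},\dots,z_{j_N})$ lexicographically. The position of the first $-1$ is nondecreasing in that order, and $\hat x_i$ is nondecreasing in that position. Hence $\hat x_i=f((Az)_i)$ for a single nondecreasing function $f$.

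**Error.** We average over the tables as well as over $x$. The support of $x$ exceeds $2pd$ with probability at most $e^{-pd/3}$. Since $0\le\hat x_i\le S\le1/p$, the Cauchy–Schwarz inequality bounds the contribution of this event to $\mathcal R$ by
$$CS^2e^{-pd/6}/p\le C/S^2 .$$

Now fix $x$ with at most $2pd$ nonzero entries, and fix $i$. Call a table *clean* if no other nonzero coordinate shares the counter of $i$. The tables are clean independently, each with probability at least $31/32$.

Suppose that $x_i=0$. Then $\hat x_i=0$ whenever some screening table is clean. This fails with probability at most $32^{-L'}\le p^5$. The zero coordinates therefore contribute at most $S^2p^4\le1/S^2$ to $\mathcal R$.

Suppose that $x_i>0$. Let $\ell$ be the first clean value table. If there is none, set $\ell=L$ and $\beta_L=1$. Then $\mathbb P(\ell=k)\le32^{-k}$. We claim that
$$|\hat x_i-x_i|\le\frac{4^{\ell+1}(1+x_i)^3}{S}.\tag{16}$$
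By nonnegativity, every counter containing $i$ is at least $x_i$. If a screening neuron outputs $-1$, then $x_i<1/(2S)$ and $\hat x_i=0$, so (16) holds. Otherwise $\min(x_i,S)\le\hat x_i\le S$, and there are two cases.

1. *$2\beta_\ell(1+x_i)\le1$.* Then $\ell<L$ and $x_i<S$. Put $a=x_i/(1+x_i)$, so that $1-a\ge2\beta_\ell$. Let $a'$ be the multiple of $\beta_\ell$ in $(a,a+\beta_\ell]$. Since table $\ell$ is clean, its neuron with threshold $a'/(1-a')$ outputs $-1$. Therefore
$$0\le\hat x_i-x_i\le\frac{a'-a}{(1-a)(1-a')}\le2\beta_\ell(1+x_i)^2 .$$

2. *$2\beta_\ell(1+x_i)>1$.* Then
$$|\hat x_i-x_i|\le S(1+x_i)\le4S\beta_\ell^2(1+x_i)^3 .$$

In both cases (16) follows from $\beta_\ell=2^\ell/S$. The nonzero coordinates thus contribute at most
$$\frac{16}{S^2}\,\mathbb E(1+|g|)^6\sum_{k\ge0}\frac{16^k}{32^k}\le\frac C{S^2}$$
to $\mathcal R$. Altogether, the MSE averaged over the tables is at most $C/S^2\le C/\rho^2$. Some choice of the tables satisfies the same bound. ∎
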